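\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\hx}{\hat x}
\newcommand{\hv}{\hat v}

\title[A short proof of finite-time tracking]{A Short Proof of Finite-Time Tracking in the Pursuer--Evader Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shim and Ahn gave energy, separation and homogeneity conditions for a nonsmooth pursuer--evader system under which one group of pursuers reaches its evaders in finite time, while a second group stays away from its evaders. We give a short, elementary proof under the same conditions. It consists in differentiating one quotient: the inner product of the position and velocity errors of the first group, divided by their energy. No invariance principle, finite-time stability theorem or prior proof of convergence is needed. The calculation also shows that, for every solution, the tracking time is comparable to $E(0)^{(1-\alpha_2)/2}$, where $E$ is the energy of the first group and $\alpha_2\in(0,1)$ is the exponent of the velocity-tracking force.
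\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A pursuer that only approaches its target asymptotically may never catch it. Models of exact capture therefore often use forces that are fractional powers of the tracking error, since these remain strong when the error is small. Such forces are not Lipschitz continuous, so uniqueness of solutions cannot be taken for granted, and a capture time has to be valid for all solutions with the given initial datum.

Shim and Ahn \cite{S-A} obtained such a time for a system of $N$ pursuers and $N$ evaders. They first prove asymptotic convergence by a nonsmooth invariance principle. They then establish a localized form of the homogeneity theorem of Bhat and Bernstein \cite{B-B1}, and use two Arzel\`a--Ascoli arguments to make the time uniform over solutions. For other mechanical systems, finite-time convergence has been proved by constructing strict Lyapunov functions \cite{B-B2,C-N-M,Shi,Z-S-Z}. This suggests the following question.

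\begin{quote}
``Can the tracking time be bounded directly from the equations, without first proving stability or convergence?''
\end{quote}

We show that it can. To describe the model, let $\|\cdot\|_q$ be the $\ell^q$-norm, let $\|\cdot\|=\|\cdot\|_2$, and put
\[
\sig_\alpha(z):=\bigl(\operatorname{sgn}(z_k)|z_k|^\alpha\bigr)_{k=1}^d,\qquad z\in\bbr^d.
\]
For $i\in[N]:=\{1,\dots,N\}$, the $i$-th pursuer and evader have states $(x_i,v_i)$ and $(x_i^*,v_i^*)$ in $\bbr^{2d}$. Given $\alpha_1,\alpha_2,\alpha_3\in(0,1)$, we abbreviate
\[
p:=1+\alpha_3,\quad \hx_i:=x_i-x_i^*,\quad \hv_i:=v_i-v_i^*,\quad
\phi_{ij}:=\frac{\kappa_f}{N}\phi_f(\|\hx_i-\hx_j\|_p).
\]
The system of \cite{S-A} is
\begin{equation}\label{model}
\left\{
\begin{aligned}
\dot x_i&=v_i,\qquad \dot x_i^*=v_i^*,\\
\dot v_i&=\sum_{j=1}^N\phi_{ij}\bigl[\sig_{\alpha_1}(\hv_j-\hv_i)+\sig_{\alpha_1}(v_j^*-v_i^*)\bigr]\\
&\qquad-\gamma_i\sig_{\alpha_2}(\hv_i)-\kappa_{r,i}\phi_{r,i}(\|\hx_i\|_p^p)\sig_{\alpha_3}(\hx_i),\\
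\dot v_i^*&=\sum_{j=1}^N\phi_{ij}\sig_{\alpha_1}(v_j^*-v_i^*)\\
&\qquad-\gamma_i^*\sig_{\alpha_2}(\hv_i)-\kappa_{c,i}\phi_{c,i}(\|\hx_i\|_p^p)\sig_{\alpha_3}(\hx_i).
\end{aligned}
\right.
\end{equation}
The kernels $\phi_f$, $\phi_{r,i}$ and $\phi_{c,i}$ describe flocking, attraction and repulsion, and $\gamma_i,\gamma_i^*$ are the gains for velocity tracking and evasion. We write $\mathscr S(Z^0)$ for the set of maximal forward $C^1$ solutions with initial datum $Z^0$.

\begin{definition}[Tracking success or failure, \cite{S-A}]
Suppose that all members of $\mathscr S(Z^0)$ are global. The $i$-th pursuer
\begin{enumerate}
\item \emph{tracks asymptotically} if $\hx_i(t)\to0$ along each of them;
\item \emph{tracks in finite time} if there is one $T(Z^0)<\infty$ such that $\hx_i=0$ on $[T(Z^0),\infty)$ along each of them;
\item \emph{fails to track} if $\|\hx_i\|_p$ has one positive lower bound on $[0,\infty)$ along all of them.
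\end{enumerate}
\end{definition}

The main result of \cite{S-A}, its Theorem 3.3, concerns a partition $[N]=\cN_1\cup\cN_2$. It states that under the conditions $(\cG1)$--$(\cG4)$ recalled in Section~\ref{sec:3.1}, both $\hx_i$ and $\hv_i$ vanish for all $i\in\cN_1$ after a time common to all solutions. Our proof has three steps.

\begin{itemize}
\item (Step A): As in \cite{S-A}, the energy decreases. This gives global existence and tracking failure in $\cN_2$, and it decouples the errors of the two groups.
\item (Step B): Let $E$ be the energy of $\cN_1$, let $I:=\sum_{i\in\cN_1}\langle\hx_i,\hv_i\rangle$, and let $\theta:=(1-\alpha_2)/2$. A bound on the size of the forces gives, for some $A>0$,
\[
|I|\le AE^{1+\theta},\qquad \dot I\le-\tfrac12E-AE^\theta\dot E.
\]
\item (Step C): One integration of the derivative of $I/E$ shows that $E$ vanishes by the time $4A(1+\theta^{-1})E(0)^\theta$.
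\end{itemize}

Section~\ref{sec:2} contains Step C and a comparison with earlier methods. Section~\ref{sec:3} carries out Steps A and B. It also includes a short proof of the asymptotic theorem of \cite{S-A}, which the main argument does not use, so that all three theorems of that paper are recovered. Section~\ref{sec:4} concludes.

\section{Preliminaries}\label{sec:2}

In this section, we prove the calculus lemma that produces the tracking time and relate it to the literature.

Besides Gronwall's inequality, we use only the following facts about differential equations \cite[Chapter II]{H}. For a continuous vector field on an open set $\Omega\subset\bbr^n$, each point of $\Omega$ is the initial value of at least one maximal solution. A maximal solution with a finite forward existence time cannot remain in a compact subset of $\Omega$.

\subsection{Finite-time extinction lemma}\label{sec:2.1}

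\begin{lemma}[Quotient estimate]\label{L2.1}
Let $A,\theta>0$ and $E,I\in C^1([0,\infty))$, with $E$ nonnegative and nonincreasing. Suppose that
\begin{equation}\label{key}
|I|\le AE^{1+\theta},\qquad \dot I\le-\tfrac12E-AE^\theta\dot E
\end{equation}
whenever $E>0$. Then $E(t)=0$ for all $t\ge4A(1+\theta^{-1})E(0)^\theta$.
\end{lemma}

\begin{proof}
Suppose that $E(t)>0$. On $[0,t]$ we have $E>0$ and $\dot E\le0$, so
\[
\frac{d}{dt}\frac IE=\frac{\dot I}{E}-\frac{I\dot E}{E^2}\le-\frac12-2AE^{\theta-1}\dot E.
\]
Since $|I/E|\le AE(0)^\theta$, integration gives
\[
\frac t2\le2AE(0)^\theta+\frac{2A}{\theta}\bigl(E(0)^\theta-E(t)^\theta\bigr)<2A(1+\theta^{-1})E(0)^\theta.\qedhere
\]
\end{proof}

\subsection{Previous results}\label{sec:2.2}

The model, the hypotheses and the energy estimates used below are those of \cite{S-A}. They adapt earlier work on the smooth case $\alpha_1=\alpha_2=\alpha_3=1$, which is reviewed in \cite[Section 2.3]{S-A}.

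Differentiating the product $I$ of position and velocity is the classical virial method. Weighting it by a power of the energy is a familiar device for nonlinearly damped wave equations; see Haraux and Zuazua \cite{H-Z}. In finite-time control, strict Lyapunov functions were constructed for double integrators in \cite{B-B2,Z-S-Z} and for robot manipulators in \cite{C-N-M}. The closest result that we know is due to Shi \cite[Theorem 3.2]{Shi}, who uses $E^q+\varepsilon I$ for a vector system with a potential of power growth and one radial power damping term, for a whole range of exponents. That system has no position-dependent flocking force, so the theorem does not cover \eqref{model}.

Our estimate of $\dot I$ is of the same kind as in those works, and we claim no novelty for the cross term. The saving lies in how it is used. In the Lyapunov method, one chooses $\varepsilon$ so that $W=E^q+\varepsilon I$ is both comparable to $E^q$ and strictly decreasing, derives a closed inequality $\dot W\le-cW^{1/q}$, and applies the criterion of \cite{B-B3}. Lemma~\ref{L2.1} replaces these steps. The quotient $I/E$ need not be positive or monotone, and any constant $A$ in \eqref{key} will do.

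\section{Finite-time tracking success or failure}\label{sec:3}

In this section, we recall the hypotheses, derive the energy bounds, and verify \eqref{key}.

\subsection{Sufficient framework}\label{sec:3.1}

Fix a partition of $[N]$ into nonempty sets $\cN_1,\cN_2$ and a number $\underline r\ge0$. Put $\psi_i:=\kappa_{r,i}\phi_{r,i}-\kappa_{c,i}\phi_{c,i}$ and
\begin{align*}
R_i(\rho)&:=\frac1p\int_0^{\rho^p}\psi_i(s)\,ds,& S_i(\rho)&:=0,& i&\in\cN_1,\\
R_i(\rho)&:=\frac{\kappa_{r,i}}p\int_0^{\rho^p}\phi_{r,i}(s)\,ds,&
S_i(\rho)&:=\frac{\kappa_{c,i}}p\int_{\rho^p}^\infty\phi_{c,i}(s)\,ds,& i&\in\cN_2,
\end{align*}
where the last integral is considered for $\rho^p>\underline r$. The potentials and energies are
\[
P_i(y):=R_i(\|y\|_p)+S_i(\|y\|_p),\qquad
\cE_J:=\sum_{i\in J}\Bigl(\frac12\|\hv_i\|^2+P_i(\hx_i)\Bigr)
\]
for $J\subset[N]$, and we set $\cE:=\cE_{[N]}$. In this notation, the conditions of \cite{S-A} take the following form.

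\begin{itemize}
\item $(\cG1)$ (Parameters): $\kappa_f,\gamma_i,\gamma_i^*\ge0$, $\kappa_{r,i},\kappa_{c,i}>0$, and $\alpha_1,\alpha_2,\alpha_3\in(0,1)$.

\smallskip
\item $(\cG2)$ (First group): The kernel $\phi_f$ is continuous and nonnegative on $[0,\infty)$. For $i\in\cN_1$, so are $\phi_{r,i}$ and $\phi_{c,i}$, and
\[
\psi_i>0\ \text{on }(0,\infty),\qquad \gamma_i>\gamma_i^*,\qquad \cE(0)<R_i(\infty).
\]
We set $U_i:=\sup\{\rho:R_i(\rho)=\cE(0)\}\in[0,\infty)$.

\smallskip
\item $(\cG3)$ (Second group): For $i\in\cN_2$, the kernels $\phi_{r,i}$ and $\phi_{c,i}$ are continuous and nonnegative on $[0,\infty)$ and $(\underline r,\infty)$ respectively, $\phi_{c,i}$ is integrable at infinity, and
\[
\|\hx_i(0)\|_p^p>\underline r,\qquad \gamma_i=\gamma_i^*,\qquad
\cE(0)<\min\{R_i(\infty),S_i(\underline r^{1/p}+)\}.
\]
With $U_i$ defined as above and $L_i:=\inf\{\rho:S_i(\rho)=\cE(0)\}$, we require $\underline r^{1/p}<L_i\le U_i<\infty$.

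\smallskip
\item $(\cG4)$ (Separation and homogeneity): The numbers $M:=\max_{i\in\cN_1}U_i$ and $L:=\min_{i\in\cN_2}L_i$ satisfy $L>3M$ and $\operatorname{supp}\phi_f\subset[0,L-M]$. There are $a>b>0$ and $\beta,\sigma\ge0$ such that
\begin{equation}\label{exponents}
b\alpha_1+a\sigma=b\alpha_2=2b-a=a(\alpha_3+p\beta)
\end{equation}
and, for all $\xi\in(0,1]$ and $i\in\cN_1$,
\begin{equation}\label{scaling}
\begin{aligned}
\phi_f(\xi s)&=\xi^\sigma\phi_f(s),&&0\le s\le2M,\\
\psi_i(\xi s)&=\xi^\beta\psi_i(s),&&0\le s\le U_i^p.
\end{aligned}
\end{equation}
\end{itemize}

\begin{remark}
In \cite{S-A}, condition $(\cG4)$ is a list of four alternatives, with $\lambda=b-a$. Each implies the form above. They are, in order, the cases $\beta=\sigma=0$; $\beta>0=\sigma$; $\beta=0<\sigma$; and $\beta,\sigma>0$. We treat them together.
\end{remark}

\subsection{Energy estimates, tracking failure and asymptotic tracking}\label{sec:3.2}

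Under $(\cG1)$--$(\cG3)$, the vector field of \eqref{model} is continuous on the open set $\Omega$ where $\|\hx_i\|_p^p>\underline r$ for all $i\in\cN_2$. Since $p>1$, the function $\|y\|_p^p$ is $C^1$ with gradient $p\sig_{\alpha_3}(y)$. Hence $\nabla P_i(y)=\psi_i(\|y\|_p^p)\sig_{\alpha_3}(y)$, and the errors satisfy
\begin{equation}\label{relative}
\dot{\hx}_i=\hv_i,\qquad \dot{\hv}_i=-\nabla P_i(\hx_i)+F_i,
\end{equation}
where
\begin{equation}\label{force}
F_i:=\sum_{j=1}^N\phi_{ij}\sig_{\alpha_1}(\hv_j-\hv_i)-(\gamma_i-\gamma_i^*)\sig_{\alpha_2}(\hv_i).
\end{equation}

\begin{lemma}[Energy identity]\label{L3.1}
Assume $(\cG1)$--$(\cG3)$. Consider a solution and a set $J\subset[N]$ such that $\phi_{ij}\equiv0$ for $i\in J$ and $j\notin J$, for instance $J=[N]$. Then $\dot\cE_J=\sum_{i\in J}\langle\hv_i,F_i\rangle=-\cD_J$, where
\[
\cD_J:=\frac12\sum_{i,j\in J}\phi_{ij}\|\hv_j-\hv_i\|_{1+\alpha_1}^{1+\alpha_1}
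+\sum_{i\in J}(\gamma_i-\gamma_i^*)\|\hv_i\|_{1+\alpha_2}^{1+\alpha_2}\ge0.
\]
\end{lemma}

\begin{proof}
The first equality follows from \eqref{relative}. For the second, pair the terms $(i,j)$ and $(j,i)$, and use $\phi_{ij}=\phi_{ji}$, the oddness of $\sig_\alpha$, and $\langle z,\sig_\alpha(z)\rangle=\|z\|_{1+\alpha}^{1+\alpha}$.
\end{proof}

\begin{theorem}[Global existence and tracking failure]\label{T3.1}
Assume $(\cG1)$--$(\cG3)$. Then $\mathscr S(Z^0)$ is nonempty. Each of its members is global and satisfies, for all $t\ge0$,
\[
\|\hv_i\|^2\le2\cE(0),\quad\|\hx_i\|_p\le U_i\quad(i\in[N]),\qquad
\|\hx_i\|_p\ge L_i>\underline r^{1/p}\quad(i\in\cN_2).
\]
\end{theorem}

\begin{proof}
Maximal solutions exist because the vector field is continuous. Along any of them, each of the nonnegative terms of $\cE$ is at most $\cE(0)$, by Lemma~\ref{L3.1}. Since $R_i$ is nondecreasing, $R_i(\rho)>\cE(0)$ for $\rho>U_i$. For $i\in\cN_2$, since $S_i$ is nonincreasing, $S_i(\rho)>\cE(0)$ for $\underline r^{1/p}<\rho<L_i$. This proves the bounds on the interval of existence.

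All kernels are therefore evaluated on compact subsets of their domains. Thus $v^*:=(v_i^*)_{i\in[N]}$ satisfies $\|\dot v^*\|\le C(1+\|v^*\|)$ for some constant $C$. If the existence time were finite, Gronwall's inequality would bound $v^*$, and hence all $x_i^*$. Together with the bounds on the errors, this would keep the solution in a compact subset of $\Omega$, which is impossible.
\end{proof}

The next theorem is included for completeness and is not used afterwards.

\begin{theorem}[Asymptotic tracking success]\label{T3.2}
Assume $(\cG1)$--$(\cG3)$. Along every member of $\mathscr S(Z^0)$, we have $\hx_i(t)\to0$ and $\hv_i(t)\to0$ as $t\to\infty$ for all $i\in\cN_1$.
\end{theorem}

\begin{proof}
Fix $i\in\cN_1$ and write $\cD:=\cD_{[N]}$. As the $\phi_{ij}$ are bounded,
\[
\|\hv_i\|\le C\cD^{\frac1{1+\alpha_2}},\qquad
\|F_i\|\le C\bigl(\cD^{\frac{\alpha_1}{1+\alpha_1}}+\cD^{\frac{\alpha_2}{1+\alpha_2}}\bigr).
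\]
Since $\int_0^\infty\cD\le\cE(0)$, Jensen's inequality gives $\int_t^{t+1}(\|\hv_i\|+\|F_i\|)\to0$. The derivative of $\hv_i$ is bounded, so $\hv_i(t)\to0$. Integrating \eqref{relative} now gives $\int_t^{t+1}\nabla P_i(\hx_i)\to0$. The oscillation of $\hx_i$ on $[t,t+1]$ tends to zero, and $\nabla P_i$ is uniformly continuous on the compact ball $\{\|y\|_p\le U_i\}$. Hence $\nabla P_i(\hx_i(t))\to0$. The only zero of $\nabla P_i$ in this ball is the origin, so $\hx_i(t)\to0$.
\end{proof}

\subsection{Finite-time tracking success}\label{sec:3.3}

We now prove the main theorem. Write
\[
E:=\cE_{\cN_1},\qquad \theta:=\frac{1-\alpha_2}{2}.
\]
By $(\cG2)$, $E$ vanishes exactly when $\hx_i=\hv_i=0$ for all $i\in\cN_1$.

\begin{theorem}[Finite-time tracking success]\label{T3.3}
Assume $(\cG1)$--$(\cG4)$. There are constants $c_*,C_*>0$, depending only on the system parameters, the kernels and the partition, such that every member of $\mathscr S(Z^0)$ satisfies
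\[
x_i(t)=x_i^*(t),\quad v_i(t)=v_i^*(t),\qquad i\in\cN_1,\quad t\ge T(Z^0):=C_*E(0)^\theta.
\]
Moreover, $E(t)>0$ for $0\le t<c_*E(0)^\theta$.
\end{theorem}

\begin{proof}
Fix a solution. For $i\in\cN_1$ and $j\in\cN_2$, Theorem~\ref{T3.1} gives $\|\hx_i-\hx_j\|_p\ge L-M$. The continuous kernel $\phi_f$ vanishes on $[L-M,\infty)$, so $\phi_{ij}\equiv0$. Let $X,V,F$ be the vectors formed by the $\hx_i,\hv_i,F_i$ with $i\in\cN_1$. Lemma~\ref{L3.1} with $J=\cN_1$ gives
\begin{equation}\label{dissipation}
\dot E=\langle V,F\rangle\le-\gamma\|V\|^{1+\alpha_2},\qquad
\gamma:=\min_{i\in\cN_1}(\gamma_i-\gamma_i^*)>0.
\end{equation}
If $E(0)=0$, then $E\equiv0$ and we are done. Assume $E(0)>0$, so that $\cE(0)>0$ and every $U_i$ is positive.

\medskip
\noindent$\bullet$ (Form of the kernels): By \eqref{scaling} and continuity, with the convention $s^0=1$,
\[
\phi_f(s)=c_fs^\sigma\ \text{ on }[0,2M],\qquad
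\psi_i(s)=c_is^\beta\ \text{ on }[0,U_i^p]\quad(i\in\cN_1),
\]
where $c_f\ge0$ and $c_i>0$. By Theorem~\ref{T3.1}, these intervals contain all arguments that occur within $\cN_1$. With $m:=p(1+\beta)>1$, we get
\begin{equation}\label{potential}
P_i(\hx_i)=\frac{c_i}{m}\|\hx_i\|_p^m,\qquad
\langle\hx_i,\nabla P_i(\hx_i)\rangle=mP_i(\hx_i)\ge P_i(\hx_i).
\end{equation}
The relations \eqref{exponents} give $am=2b$, and therefore
\begin{equation}\label{powers}
\frac1m=1-\frac{\alpha_2}{2},\qquad \frac\sigma m=\frac{\alpha_2-\alpha_1}{2}\ge0.
\end{equation}
In particular, $\beta,\sigma,c_f,c_i$ are determined by the parameters and kernels. Below, $C$ and $C'$ denote positive constants that may change from line to line and depend only on the parameters, the kernels and the partition.

\medskip
\noindent$\bullet$ (Size of the force): At a time when $E>0$, put $w:=\|V\|/\sqrt E\in[0,\sqrt2]$. By \eqref{potential} and \eqref{powers},
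\begin{equation}\label{position}
\|X\|\le CE^{1-\alpha_2/2},\qquad
\phi_{ij}\le C\|X\|^\sigma\le CE^{(\alpha_2-\alpha_1)/2}\quad(i,j\in\cN_1).
\end{equation}
Since $w$ is bounded and $\alpha_1\le\alpha_2$, formula \eqref{force} yields
\begin{equation}\label{size}
\|F\|\le C\bigl(E^{(\alpha_2-\alpha_1)/2}\|V\|^{\alpha_1}+\|V\|^{\alpha_2}\bigr)\le CE^{\alpha_2/2}w^{\alpha_1}.
\end{equation}

\medskip
\noindent$\bullet$ (Upper bound on the time): Let $I:=\langle X,V\rangle$. By \eqref{position}, $|I|\le CE^{1+\theta}$. Using \eqref{relative} and \eqref{potential}, and then \eqref{position} and \eqref{size}, we obtain
\[
\dot I\le\|V\|^2-\sum_{i\in\cN_1}P_i(\hx_i)+\|X\|\|F\|
=-E+\frac32w^2E+\|X\|\|F\|\le(-1+Cw^{\alpha_1})E.
\]
Young's inequality gives $Cw^{\alpha_1}\le\frac12+C'w^{1+\alpha_2}$. Also, by \eqref{dissipation},
\[
Ew^{1+\alpha_2}=E^\theta\|V\|^{1+\alpha_2}\le-\gamma^{-1}E^\theta\dot E.
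\]
Thus \eqref{key} holds with a constant $A$ that depends neither on the solution nor on $Z^0$. Lemma~\ref{L2.1} proves the first assertion, with $C_*=4A(1+\theta^{-1})$.

\medskip
\noindent$\bullet$ (Lower bound on the time): While $E>0$, \eqref{dissipation} and \eqref{size} give $-\dot E\le\|V\|\|F\|\le CE^{1-\theta}$. Hence $E(t)^\theta\ge E(0)^\theta-C\theta t$, which proves the second assertion.
\end{proof}

\begin{remark}[Finite-time stability of the subsystem]
Assume $(\cG1)$--$(\cG4)$ and $\cE(0)>0$. Consider \eqref{relative} for $i\in\cN_1$ alone, with the sum in \eqref{force} restricted to $\cN_1$. A solution of this subsystem whose initial energy is at most $\cE(0)$ satisfies \eqref{dissipation}. It therefore has bounded velocities, obeys $\|\hx_i\|_p\le U_i$, and is global. The proof above applies to it unchanged, so it vanishes for $t\ge C_*\cE(0)^\theta$. The origin is also Lyapunov stable, because $E$ is nonincreasing and comparable to $\|X\|^m+\|V\|^2$ on this sublevel set. This recovers the uniform finite-time stability in \cite[Lemmas 3.2 and 3.3]{S-A}.
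\end{remark}

\section{Conclusion}\label{sec:4}

Under the hypotheses $(\cG1)$--$(\cG4)$ of Shim and Ahn, finite-time tracking follows from the energy identity, a bound on the size of the velocity-dependent forces, and one integration of the derivative of $I/E$. The estimates hold along each solution with the same constants, so possible nonuniqueness needs no separate argument. They also determine the tracking time up to constant factors as $E(0)^{(1-\alpha_2)/2}$. The proof relies on the separation of the two groups, which makes $E$ monotone. We have not addressed finite-time tracking when the groups continue to interact.

\end{document}
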